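# Labeling Histories: The Cost of Past-Temporal Labels in Optimal Control

Claude

*Autonomous unpublished manuscript*

## Abstract

Bacchus, Boutilier and Grove handle rewards written in past temporal logic (PLTL) by attaching mutually exclusive PLTL labels to the states of a decision process. If the rewards have $N$ distinct subformulas, the state space grows by a factor of at most $2^N$. They suggest that reasoning about optimality might make many of the new states unnecessary. We study how much can be saved by any method that keeps labels of this kind. Our benchmark is the size $m$ of the smallest unrestricted controller that is optimal after every feasible history.

For fixed dynamics there are three regimes. In general, $2^{N-O(1)}$ labeled states can be necessary even when $m=2$. If "previously" is the only temporal operator in the rewards, $2^{O(\sqrt{N\log(mN)})}$ labeled states suffice, and the order of this exponent is optimal for $N^3\le m\le 2^N$. If the only operators are "once" and "always in the past", polynomially many suffice. We also give six-state processes, with very long horizons, in which one bit of memory earns almost twice the expected value of every labeled controller with $2^{o(N^{1/4})}$ states.

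## 1 Introduction

An agent that is rewarded for temporally extended behavior usually has to remember something about its past. Bacchus, Boutilier and Grove [BBG96] proposed that logic should supply this memory. Rewards are attached to PLTL formulas, and each state is split into copies, each labeled by a formula that says exactly which histories lead to it. The result is an ordinary Markov decision process (MDP). Later work developed factored translations [BBG97], translations suited to heuristic search [TGS+06], and translations through automata [BDP18].

The expansion can be exponentially large, and formulas such as $\ominus^nP$ ("$P$ held $n$ steps ago") show that this is unavoidable if every reward must be reproduced [BBG96, TGS+06]. Acting optimally may take much less memory. Indeed, the discounted total of the reward $\ominus^nP$ is a constant multiple of that of the Markovian reward $P$, so it takes none. The closing question of [BBG96] is whether dominance arguments can keep unnecessary states from being generated. One can of course write a reward that forces every optimal agent to memorize $n$ bits. The interesting case is the one in which a small optimal controller exists. Must there then be a small one with PLTL labels?

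We show that the answer depends on the operators used in the rewards. Fix the dynamics, with state set $S$. Let $N$ be the number of distinct reward subformulas, and suppose that some controller with $m$ states is optimal after every feasible history. The worst-case size of the smallest labeled controller with the same property is as follows.

| Temporal operators in the rewards | Labeled states |
|---|---|
| only "once" and "always in the past" | $O(mN^{\lvert S\rvert})$ |
| only "previously" | $2^{O(\sqrt{N\log(mN)})}$, tight for $N^3\le m\le 2^N$ |
| "since", or "previously" with "once" or "always" | $2^{\Theta(N)}$, already for $m=2$ |

The upper bounds hold for all dynamics, and the lower bounds for particular fixed ones. With all operators available the lower bound is $2^{N-O(1)}$. Thus there are problems that one bit solves, but on which the plain subformula construction of [BBG96] is within a constant factor of the best labeled solution. The lower bounds allow labels of any length, including labels unrelated to the rewards.

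The obstacle is that PLTL cannot count modulo an integer [Kam68, MP71]. It is known that first-order objectives admit first-order strategies [RT07], and that the existence of a first-order separator for two regular languages is decidable [Hen88, PZ16]. In our examples existence is guaranteed, and the issue is size. It is also classical that merging the states of a given incompletely specified machine need not minimize it [PU59]. Our bounds apply to all labeled machines, however they are obtained. We know of no earlier bounds of this kind.

Section 2 defines labeled controllers. Section 3 proves the exponential separation and extends it to richer labeling logics. Section 4 gives the two constructions that improve on $2^N$, and a matching lower bound for the first. Section 5 treats expected value, using a bound on how long a counter-free automaton can follow the parity of a random sequence.

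## 2 Controllers and Labels

### 2.1 Rewards in a Past Logic

The *dynamics* consist of finite sets $S$ of states and $A$ of actions, with transition probabilities. States are distinct propositional valuations, and we use the name of a state for a formula true only there. A *trajectory* is a nonempty word over $S$. It is *feasible* if each of its steps has positive probability under some action. As in [BBG96], any state may be the first.

PLTL formulas are evaluated at the last position of a trajectory. The formula $\ominus\psi$ says that there is a previous position and $\psi$ held there. The formula $\phi\,\mathsf S\,\psi$ says that $\psi$ held at some position, possibly the current one, and $\phi$ held at all later ones. We write $\Diamond\psi$ ("once") for the operator equivalent to $\top\,\mathsf S\,\psi$, and $\Box\psi$ ("always in the past") for its dual.

A *temporally extended reward function* (TERF) is a finite set of formulas with real weights. The reward $R(w)$ is the total weight of the formulas that $w$ satisfies. Rewards are discounted by a factor $\beta\in(0,1)$. The *size* $N$ of a TERF is its number of distinct subformulas, which is at most its length. Logarithms are to base 2.

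An action is *optimal after* a feasible $w$ if it begins a policy that maximizes the expected discounted future reward given $w$. The following is immediate.

$(\ast)$ If two feasible trajectories $w,w'$ end in the same state, and $R(wv)=R(w'v)$ for all nonempty $v$, then they have the same optimal actions.

### 2.2 Labeled Controllers

We write $qw$ for the state that an automaton reaches from $q$ on the word $w$.

**Definition 2.1** *A* controller *is a deterministic finite automaton over $S$, with states $Q$ and initial state $q_0$, together with a map $\alpha:Q\times S\to A$. After a trajectory $w$ ending in $s$ it performs $\alpha(q_0w,s)$. It is* optimal *if this action is optimal after every feasible $w$. It is* labeled *if for every $q\in Q$ there is a PLTL formula $f_q$ such that, for all feasible $w$, we have $q_0w=q$ iff $w\models f_q$.*

The algorithm of [BBG96] creates extended states $s\circ f$, and a feasible trajectory ending in $s$ reaches $s\circ f$ exactly when it satisfies $f$. A stationary policy on $K$ such states is therefore a labeled controller with $K+1$ states. In particular, there is always a labeled optimal controller with at most $|S|2^N+1$ states.

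A controller stays labeled if we pass to a quotient, since we can take disjunctions of labels. It also stays labeled if we replace an unexplored region by an absorbing state, since $\Diamond$ can say that the region was entered. Conversely, a labeled controller with $K$ states gives an annotation of $S$ with at most $K|S|$ extended states.

We use the following classical theorem [Kam68, MP71]; see [DG08] for a proof. A regular language of nonempty words is PLTL-definable iff, for all words $x,u,y$, membership of $xu^ky$ in the language is eventually constant in $k$.

**Lemma 2.2** *A controller is labeled iff the sequence $q_0xu^k$ is eventually constant whenever $x\in S^*$, $u\in S^+$, and $xu^k$ is feasible for all $k\ge1$.*

*Proof.* If the controller is labeled, the truth value of each $f_q$ on $xu^k$ is eventually constant, and hence so is the state.

Conversely, consider the regular language of feasible $w$ with $q_0w=q$. If some $xu^k$ is infeasible, then $xu^ky$ is eventually outside this language. Otherwise both the feasibility of $xu^ky$ and the state it reaches are eventually constant. So the language is definable. ∎

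### 2.3 Quizzes

Our lower bounds use processes with a single decision. The *quiz* over an alphabet $\Sigma$ has states $\Sigma\cup\{\mathsf{ask},\mathsf{ans}_0,\mathsf{ans}_1,\mathsf{end}\}$ and actions $0,1$. From a letter of $\Sigma$, under either action, it moves to $\mathsf{ask}$ with probability $1/H$ and otherwise to a uniformly random letter. At $\mathsf{ask}$, action $b$ leads to $\mathsf{ans}_b$, which leads to the absorbing state $\mathsf{end}$. Until Section 5 we take $H=2$, and $\beta$ is arbitrary.

Given mutually exclusive formulas $\phi_0,\phi_1$, we assign weight 1 to each of the two formulas $\mathsf{ans}_b\wedge\ominus\ominus\phi_b$. A controller's *answer* to $w\in\Sigma^+$ is its action after $w\,\mathsf{ask}$. This depends only on $q_0w$. The controller is optimal iff it answers $b$ whenever $w\models\phi_b$. An automaton over $\Sigma$ with an answer at each state gives a controller of the same size.

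Every trajectory $w\,\mathsf{ask}$ has positive probability from its first letter, under every policy. So our lower bounds for optimal controllers also hold if we require only that the value at each start state be optimal.

## 3 Rewards That One Bit Can Earn

Imagine that the agent watches a stream of pairs of $n$-bit strings, and is eventually asked whether the last pair was equal. After each pair it receives a hint, $\mathsf{flip}$ or $\mathsf{keep}$, saying whether the answer has changed. If any hint is false, the reward is canceled. The agent may as well trust the hints and count flips modulo 2. A labeled agent cannot keep this count on all streams. We will see that it cannot keep it on just the honest ones without enough memory to check the hints.

**Theorem 3.1** *There are fixed dynamics with nine states and two actions such that, for every $n\ge1$, some TERF of size $n+O(1)$ and length $O(n)$ has an optimal controller with two states, but no labeled optimal controller with fewer than $2^n$ states.*

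*Proof.* Take the quiz over $\{0,1,\#,\mathsf{flip},\mathsf{keep}\}$, and let $P$ say that the current letter is $1$. Define

$$
\begin{aligned}
\mathit{hint}&=\mathsf{flip}\vee\mathsf{keep},\\
\mathit{eq}&=\ominus\big((P\leftrightarrow\ominus^{n+1}P)\ \mathsf S\ \#\big),\\
\mathit{val}&=\neg\mathit{hint}\ \mathsf S\ (\mathit{hint}\wedge\mathit{eq}),\\
\mathit{hon}&=\Box\big(\mathsf{flip}\leftrightarrow\neg(\mathit{val}\leftrightarrow\ominus\mathit{val})\big).
\end{aligned}
$$

Let $\phi_1=\mathit{hon}\wedge\mathit{val}$ and $\phi_0=\mathit{hon}\wedge\neg\mathit{val}$. The size and length are as stated.

On a word satisfying $\mathit{hon}$, the truth value of $\mathit{val}$, regarded as false before the start, changes exactly at the flips. So the two-state controller that answers with the parity of the number of flips is optimal.

For the lower bound, call $x\#yc$ a *block* if $x,y\in\{0,1\}^n$ and $c$ is a hint. Its *value* is 1 if $x=y$ and 0 otherwise. The value of a sequence of blocks is that of its last block, or 0 if it is empty. The sequence is *honest* if its hints are $\mathsf{flip}$ exactly where the value changes. A nonempty honest sequence of value $b$ satisfies $\phi_b$.

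Consider an optimal controller with $|Q|<2^n$. For $y\in\{0,1\}^n$ put

$$Q_y=\{q_0wy : w\text{ is honest and has value }1\}.$$

These $2^n$ sets cannot each have a member that belongs to no other. Fix $y$ with $Q_y\subseteq\bigcup_{x\ne y}Q_x$, and let $u=y\#y\,\mathsf{flip}$.

We claim that for every $k$ there is an honest $w_k$ of value $k\bmod2$ with $q_0w_k=q_0u^k$. Let $w_0$ be empty. If $k$ is even, take $w_{k+1}=w_ku$. If $k$ is odd, then $q_0w_ky\in Q_y$. Hence $q_0w_ky=q_0w'x$ for some $x\neq y$ and some honest $w'$ of value 1. Take $w_{k+1}=w'x\#y\,\mathsf{flip}$. This sequence is honest, has value 0, and reaches $q_0w_ku$.

By optimality, the answer at $q_0u^k$ is $k\bmod2$ for every $k\ge1$. By Lemma 2.2, the controller is not labeled. ∎

The example does not need all of the operators.

**Corollary 3.2** *Suppose the rewards may use only $\mathsf S$, or only $\ominus$ together with one of $\Box,\Diamond$. There are still fixed dynamics and TERFs of size $O(n)$ for which two states suffice, but $2^n$ labeled states are necessary.*

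*Proof.* The two-state controller is optimal whatever formula is used for $\mathit{val}$. The lower bound uses only the behavior of $\mathit{val}$ along sequences of blocks. To eliminate $\mathsf S$, we may therefore replace $\mathit{eq}$ by $\bigwedge_{i=1}^n\ominus^i(P\leftrightarrow\ominus^{n+1}P)$, and $\mathit{val}$ by $v_{2n+1}$, where

$$v_0=\mathit{hint}\wedge\mathit{eq},\qquad v_{i+1}=v_0\vee(\neg\mathit{hint}\wedge\ominus v_i).$$

The remaining $\Box$ can also be written with $\Diamond$.

To use only $\mathsf S$, add to the dynamics a proposition $t$ that changes its truth value at every step. On feasible trajectories, $\ominus\psi$ is then equivalent to

$$\big(t\wedge(t\ \mathsf S\ (\neg t\wedge\psi))\big)\vee\big(\neg t\wedge(\neg t\ \mathsf S\ (t\wedge\psi))\big).$$

Each such replacement adds $O(1)$ distinct subformulas, as does rewriting $\Box$. Blocks have even length, so the lower bound applies unchanged to trajectories that start with $t$ false. ∎

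One might try to escape by allowing modular counting in the labels. However, parity can be replaced by any finite automaton.

**Proposition 3.3** *Let $D$ be a fixed deterministic automaton with $d$ states over an alphabet $\Gamma$ disjoint from $\{0,1,\#\}$. For every $n\ge1$ there is a quiz over $\Gamma\cup\{0,1,\#\}$, with a TERF of size $O(n)$, such that:*

1. *some optimal controller has $d$ states;*
2. *for every optimal controller with fewer than $2^{n/2}$ states there is a word $z$ such that, for all $a_1\cdots a_k\in\Gamma^+$, its answer to $za_1\cdots za_k$ is 1 iff $D$ accepts $a_1\cdots a_k$.*

*Proof.* A block is now $x_1\#y_1\cdots x_d\#y_d\,a$, with $x_i,y_i\in\{0,1\}^n$ and $a\in\Gamma$. It *names* state $j$ of $D$ if $j$ is the only index with $x_j=y_j$. A nonempty sequence of blocks is honest if each block names the state that $D$ reaches on the $\Gamma$-letters up to and including its own.

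Honesty can be checked at each $\Gamma$-letter by inspecting the last two blocks, or the first block and the start of the word. It is therefore expressible with $O(n)$ subformulas. Let $\phi_1$ and $\phi_0$ say that the word is honest and that its last block names an accepting or a rejecting state, respectively. Running $D$ on the $\Gamma$-letters is optimal.

Now take an optimal controller with $|Q|^2<2^n$. For each $q$, at most $|Q|$ strings $y\in\{0,1\}^n$ have no partner $x\ne y$ of the same length with $qx=qy$. So some $y$ has a partner at every $q$. Let $z=(y\#y)^d$. Working from left to right, and replacing first halves of pairs by partners as needed, we can turn $za_1\cdots za_k$ into an honest word that reaches the same state. The claim follows by optimality. ∎

Suppose, then, that labels define languages in a class closed under finite unions and inverse homomorphisms, and that the class omits some regular language of nonempty words. Taking $D$ to accept that language gives an exponential lower bound for these labels too.

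## 4 Labeling Controllers for Restricted Rewards

Corollary 3.2 leaves two cases: rewards that use only $\ominus$, and rewards that use only $\Diamond$ and $\Box$. In both, we convert a given optimal controller into a labeled one by running it on an edited history. The edits preserve optimal actions, and they make the memory settle down on periodic trajectories.

### 4.1 Rewards with a Bounded Window

Say that $R$ has *window* $n$ if, whenever $|w|\ge n$, the reward of $w$ equals the reward of its suffix of length $n$. A TERF of size $N$ that uses only $\ominus$ has window $N$. Bounded response formulas such as $G\wedge(\ominus C\vee\dots\vee\ominus^kC)$ are of this kind.

By $(\ast)$, we may run an optimal controller on any suffix of length at least $n$. So we can start fresh copies of it from time to time and discard old ones. We cannot start one every $p$ steps, because that would require counting modulo $p$. Instead we let the trajectory choose the starting times. Selecting local minima, and treating periodic stretches separately, is a familiar device in symbolic dynamics and string processing [Kri82, SWA03, KK19].

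Fix an integer $p\ge1$. A finite or infinite word $z$ has *period* $d$ if $z_i=z_{i+d}$ whenever both letters exist. Call it *repetitive* if it has a period $d$ with $1\le d\le p$. A *context* is a word of length $2p$. Order the contexts linearly, with the non-repetitive ones first. The last $4p$ letters of a trajectory contain $2p+1$ occurrences of contexts. We say that a *mark* occurs if the middle one is strictly smaller than all the others.

**Lemma 4.1** *Marks are more than $p$ steps apart. If $u^\omega$ is not repetitive, then $xu^\omega$ has infinitely many marks.*

*Proof.* If two marks were at most $p$ apart, each of their middle contexts would be strictly smaller than the other.

Suppose that $u^\omega$ contains a non-repetitive context. Then its least context is non-repetitive, so two occurrences of that context are more than $p$ apart. Every sufficiently late occurrence therefore produces a mark.

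Otherwise, consider two consecutive contexts of $u^\omega$, with least periods $d,d'\le p$. A word with periods $d,d'$ and length at least $d+d'-\gcd(d,d')$ has period $\gcd(d,d')$ [FW65]. This applies to the overlap of the two contexts, which has length $2p-1$. The overlap contains a full period of each context, so both contexts have period $\gcd(d,d')$. Hence $d=d'$. All contexts thus have a common period $d\le p$, and $u^\omega$ is repetitive. ∎

The construction appears in Figure 1. There, $q_0$ and $\alpha$ belong to the given controller.

> **Memory after $w$:**
>
> (a) The last $\min(|w|,4p)$ letters.
>
> (b) The longest repetitive suffix $z$ of length at most $n$.
>
> (c) A list of *runs*, longest first. A run represents a suffix $v$ of $w$ and is stored as $(q_0v,\min(|v|,n))$. Initially there is one run, for the empty word.
>
> **On reading a letter:**
>
> 1. Update (a) and (b), and extend every run by the letter.
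> 2. If $|z|=n$, *reset*: replace the list by the single run for $z$. Otherwise, if a mark occurs, append a run for the empty suffix.
> 3. Among the runs with $|v|\ge n$, keep only the shortest.
>
> **Action:** Apply $\alpha$ to the state of the first run and the current letter.
>
> *Figure 1: Labeling a controller for a reward with window $n$.*

**Theorem 4.2** *Suppose that $|S|\ge2$, that $R$ has window $n\geq 2$, and that some optimal controller has $m$ states. For every integer $p\ge1$ there is a labeled optimal controller with at most*

$$|S|^{5p+2}\,(3mn)^{n/p+3}$$

*states. For fixed $S$, there is one with $2^{O(\sqrt{n\log(mn)})}$ states.*

*Proof.* Prefixes of repetitive words are repetitive. So on reading $s$, the new value of $z$ is a suffix of $zs$, and Figure 1 defines an automaton.

*Optimality.* The first run always represents either the whole trajectory or a suffix of length at least $n$. A suffix of a feasible trajectory is feasible, so the action is optimal by $(\ast)$.

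*Size.* Component (a) has at most $|S|^{4p+1}$ values. Component (b) is determined by its length and one period, so it has at most $(n+1)|S|^{p+1}$ values. Every run except the first was started by a mark in the last $n$ steps. By Lemma 4.1 there are at most $n/p+2$ runs, and hence at most $(m(n+1)+1)^{n/p+2}$ lists. Multiplying gives the first bound.

*Labels.* Consider the input $xu^\omega$. Components (a) and (b) depend on a bounded suffix. So they, and the times of marks and resets, are eventually periodic with period $|u|$.

Suppose that there are infinitely many resets. Just after a reset, the whole memory is determined by (a) and (b). It is therefore the same at two late times $|u|$ apart, and it has period $|u|$ from then on.

If there are only finitely many resets, then $u^\omega$ is not repetitive, so there are infinitely many marks. Eventually the list consists of the run started at the latest mark that is at least $n$ steps old, together with the runs started at later marks. Advancing time by $|u|$ leaves this list of suffixes unchanged. In both cases Lemma 2.2 applies.

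For the second bound, take $p=\lceil\sqrt{n\log(mn)}\,\rceil$ if $m\le2^n$. If $m>2^n$, simply store the last $n$ letters. ∎

The square root balances the cost of storing one period against the cost of running many copies. This balance is unavoidable. An unrestricted controller can inspect the parts of a repeated message in rotation. A labeled one must eventually stop rotating, and then it needs a large memory to notice that the message has changed.

**Theorem 4.3** *There are fixed dynamics and a constant $c>0$ with the following property. For all large $N$ and all $m$ with $N^3\le m\le2^N$, some TERF of size at most $N$ that uses only $\ominus$ has an optimal controller with at most $m$ states, but no labeled optimal controller with fewer than $2^{c\sqrt{N\log m}}$ states.*

*Proof.* Take the quiz over $\{0,1,\#,\mathsf e\}$. Let $b,r$ be positive integers. A block is now $x\#y\mathsf e$ with $x,y\in\{0,1\}^{br}$. Let $\phi_1$ say that the word ends in $\mathsf e(x\#y\mathsf e)^r$ for some $x=y$, and let $\phi_0$ say the same for some $x\ne y$.

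Both are Boolean combinations of $O(br^2)$ constraints, each on one or two of the last $r(2br+2)+1$ positions. The formulas $\ominus^ia$ that inspect these positions share their subformulas. So the TERF has size at most $c_1br^2$, for a constant $c_1\ge4$.

Divide $x$ and $y$ into $r$ segments of $b$ bits each. The small controller keeps a pointer modulo $r$, which it advances at each $\mathsf e$. Within a block it compares the indicated segments of $x$ and $y$, using a $b$-bit buffer, a mismatch flag and a capped position counter. These are cleared at each $\mathsf e$. It also counts, up to $r$, the blocks since the last mismatch, and answers 1 iff this count is $r$. In $r$ consecutive identical blocks every segment is compared, so this controller is optimal. It has $O(br^32^b)$ states.

Now take a labeled optimal controller. For each $y$, the sequence $q_0(y\#y\mathsf e)^k$ settles at some state $q_y$. This state is fixed by $y\#y\mathsf e$, and its answer is 1.

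If $|Q|^2<2^{br}$, there are $x\ne y$ with $(q_x,q_xx)=(q_y,q_yy)$. Then $q_yx=q_yy$, so $x\#y\mathsf e$ also fixes $q_y$. For large $k$ the controller therefore answers 1 to $(y\#y\mathsf e)^k(x\#y\mathsf e)^r$, which satisfies $\phi_0$. This contradiction shows that $|Q|\ge2^{br/2}$.

Choose $b=\lfloor(\log m)/c_1\rfloor$ and $r=\lfloor\sqrt{N/(c_1b)}\rfloor$. Both are positive for large $N$, and the size is at most $N$. We have $br^3\le N^{3/2}\le m^{1/2}$ and $2^b\le m^{1/4}$, so the small controller has at most $m$ states for large $N$. Finally, $br=\Omega(\sqrt{N\log m})$. ∎

### 4.2 Rewards Built from "Once" and "Always"

A formula $\Diamond\psi$ or $\Box\psi$ changes its truth value at most once. If the trajectory has toured a set of states often enough, further movement within that set is irrelevant, and we can pause the given controller. We count tours by the greedy factorization of [Heb91].

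**Theorem 4.4** *Suppose that a TERF of size $N\geq 1$ uses no temporal operators except $\Diamond$ and $\Box$, and that some optimal controller has $m$ states. Then some labeled optimal controller has at most $c\,mN^{|S|}$ states, where $c$ depends only on $|S|$.*

*Proof.* Let $F(w)$ consist of the subformulas $\Diamond\psi$ that are true of $w$ and the subformulas $\Box\psi$ that are false of it. For the empty word let $F$ be empty. Then $F(w)\subseteq F(ws)$, and both $F(ws)$ and $R(ws)$ are functions of $F(w)$ and $s$. By $(\ast)$, the optimal actions depend only on $F(w)$ and the last state.

*Counters.* For each nonempty $X\subseteq S$, take the longest suffix of $w$ that lies in $X^*$. Cut it from the left into *rounds*, ending a round as soon as it contains every member of $X$. We store the number of completed rounds, capped at $N+1$, and the set of states in the unfinished round. When the count reaches $N+1$ we call $X$ *saturated*, and stop recording the unfinished round.

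If $X$ is saturated, then some round left $F$ unchanged. Every member of $X$ fixes that value of $F$, so it is still the current value.

A set with a positive count is exactly the set of states occurring in some suffix of $w$. Such sets form a chain, so at most $|S|$ counts are positive at once. The counters therefore have $O(N^{|S|})$ joint values.

*Construction.* For each $X,s,s'$, fix a word $\pi(X,s,s')\in X^*$ such that $s\,\pi(X,s,s')$ is feasible and ends in $s'$, if there is one. Take the empty word when $s=s'$.

Besides the counters and the last state $s'$, the new controller stores either a state $q$ of the given controller or a *pause* $(q,X,s)$. Its *effective state* is $q$ in the first case and $q\,\pi(X,s,s')$ in the second. It starts with $q_0$, and acts as the given controller would in the effective state.

On reading $t$, it keeps its current pause if it has one with $t\in X$. Otherwise it advances the effective state by $t$, obtaining $q'$. If some set is now saturated, it stores the pause $(q',X',t)$, where $X'$ is the largest saturated set. If none is, it stores $q'$. The number of states is as claimed.

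*Optimality.* By induction on a feasible $w$, the effective state is $q_0w'$ for a feasible $w'$ with the same last state and with $F(w')=F(w)$. Indeed, during a pause the word $\pi(X,s,s')$ exists, because the real trajectory supplies a candidate, and neither word changes $F$. So the controller is optimal.

*Labels.* Consider a feasible $xu^\omega$, and let $Y$ be the set of states in $u$. If $Y\not\subseteq X$, the counter for $X$ is cleared in every period. If $Y\subsetneq X$, it completes at most one round after $x$ and then stabilizes. The set $Y$ is eventually saturated forever. So the counters after $xu^k$ are eventually constant in $k$.

Once $Y$ is saturated, every new pause has $X\supseteq Y$ and never ends. Any earlier pause with $Y\not\subseteq X$ ends within one period. Hence the whole memory after $xu^k$ is eventually constant, and Lemma 2.2 applies. ∎

The proof also permits subformulas $\ominus\Diamond\psi$, since their truth at $ws$ can be read from $F(w)$. It thus covers the first-achievement reward $G\wedge\neg\ominus\Diamond G$.

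## 5 Labels and Expected Value

The lower bounds so far rely on improbable trajectories. Suppose that we ask only for a nearly optimal value at the start state. We can then attach a clock to any $m$-state controller and freeze the whole memory after $T$ steps. The result has $m(T+1)$ states and is labeled, by Lemma 2.2. For rewards in $[0,1]$ it loses at most $\beta^T/(1-\beta)$. So for a constant loss, a large separation requires a long horizon.

Given a long horizon, such a separation does occur. A formula with few distinct subformulas can compute the parity of most long words, but a small labeled controller cannot. We prove the second assertion first. For a fixed automaton, hardness of parity follows from the correlation bounds for constant-depth circuits [Has87]. Here we need the dependence on the number of states.

### 5.1 Following a Random Parity

For $w\in\{0,1\}^*$, let $\chi(w)$ be $1$ if $w$ has an even number of ones, and $-1$ otherwise. Given an automaton over $\{0,1\}$ and a coloring $g:Q\to\{1,-1\}$, call the transition from $q$ on $a$ *faithful* if $g(qa)=\chi(a)g(q)$. Put

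$$B(M)=(1536M^3)^{\lceil\log M\rceil}.$$

**Lemma 5.1** *Suppose that the automaton has at most $M$ states, and that $qu^k$ is eventually constant for all $q$ and $u$. For every coloring and every starting state, the expected time of the first unfaithful transition on uniformly random input is at most $2B(M)$.*

*Proof.* For nonempty $X\subseteq Q$, let the *walk in $X$* follow the automaton until a step is unfaithful or leaves $X$. At that step it moves to an absorbing state $\dagger$. Let $T(X)$ be the largest expected time to reach $\dagger$ from a state of $X$.

Any $M$ consecutive ones cause a self-loop on the letter 1, which is unfaithful. So $T(X)$ is finite. If $|X|=1$, the first 1 ends the walk, so $T(X)\le2$.

Let $K=8M$. Suppose that the integer $\tau$ bounds $T$ on all sets of size at most $2^i$. We show that $T(X)\le3K^3\tau$ whenever $2\le|X|\le2^{i+1}$. Since $3K^3=1536M^3$, the lemma follows by induction.

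Let $Z_t$ be the walk in $X$. Let $d(q)$ be $T(X)$ minus the expected time to reach $\dagger$ from $q$. Thus $0\le d\le T(X)=d(\dagger)$, and $d$ vanishes somewhere in $X$. A step from a state of $X$ increases $d$ by 1 in expectation. So for every stopping time $\sigma$ of finite mean,

$$E\,d(Z_\sigma)\le d(Z_0)+E\sigma. \tag{1}$$

Let $X_1$ consist of $\lceil|X|/2\rceil$ states with the smallest values of $d$, and let $X_2=X\setminus X_1$. The walk leaves either set in expected time at most $\tau$. Start it at a state of $X_1$ with $d=0$, and stop it when it leaves $X_1$. At that time $d$ is at least its maximum on $X_1$. By (1), $d\le\tau$ throughout $X_1$.

Assume for a contradiction that $T(X)>3K^3\tau$. Let

$$W=\{q\in X:d(q)\le2K^2\tau\},\qquad \ell=K\tau.$$

The set $W$ is nonempty. Start the walk at any $q\in W$, and let $\sigma\ge0$ be the first time it is outside $X_2$. By Markov's inequality, each of the following events has probability at most $1/K$.

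- $\sigma>\ell$. Here we use $E\sigma\le\tau$.
- $Z_\sigma=\dagger$. Here (1) gives $E\,d(Z_\sigma)\le3K^2\tau$, while $d(\dagger)>3K^3\tau$.
- $\sigma\le\ell$, $Z_\sigma\in X_1$ and $d(Z_\ell)>2K^2\tau$. Given the first two conditions, (1) applied from time $\sigma$ bounds the mean of $d(Z_\ell)$ by $\tau+\ell\le2K\tau$.

If none of these occurs, then $Z_\ell\in W$.

Now feed the same random word of length $\ell$ to all states of $W$. With probability at least $1-3M/K=5/8$, it takes all of them into $W$ by faithful transitions. Half of all words of length $\ell$ have odd parity, so some word $u$ of odd parity does this. Then $g(qu^k)=(-1)^kg(q)$ for all $q\in W$ and all $k$. This contradicts the hypothesis that $qu^k$ is eventually constant. ∎

**Lemma 5.2** *Let the automaton be as in Lemma 5.1, and let $H>1$. Let $w$ be a word of independent uniform bits whose length is $t\ge0$ with probability $H^{-1}(1-H^{-1})^t$. For every state $q_1$, any guess based on $q_1w$ equals the parity of $w$ with probability at most $1/2+B(M)/H$.*

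*Proof.* Let $\nu(q)=E[\chi(w)\mathbf 1(q_1w=q)]$. The best guess succeeds with probability $\frac12+\frac12\sum_q|\nu(q)|$. With $\gamma=1-H^{-1}$, we have

$$\nu(q')=\frac{\mathbf 1(q'=q_1)}H+\frac\gamma2\sum_{(q,a):\,qa=q'}\chi(a)\nu(q).$$

Color each state by the sign of $\nu$, choosing arbitrarily where $\nu=0$. Multiply the equation by $g(q')$ and discard the unfaithful terms, which are then nonpositive:

$$|\nu(q')|\le\frac{\mathbf 1(q'=q_1)}H+\frac\gamma2\sum_{\substack{(q,a)\text{ faithful}\\ qa=q'}}|\nu(q)|.$$

Iterate this inequality and sum over $q'$. The remainder vanishes because $\gamma<1$, and we obtain

$$\sum_q|\nu(q)|\le\frac1H\sum_{t\ge0}\Pr(\text{the first }t\text{ steps from }q_1\text{ are faithful}).$$

By Lemma 5.1, the right side is at most $2B(M)/H$. ∎

### 5.2 A Constant Loss of Value

It remains to write parity as a reward. We use runs of ones to divide a random word into nested intervals. With high probability each interval has few subintervals, and a formula can add up their parities.

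**Theorem 5.3** *Let $h\ge1$ be an integer, $H=2^h$ and $\beta=1-H^{-2}$. The six-state quiz over $\{0,1\}$ has a TERF of size $N=O(h^2)$ such that, from the start state $0$:*

1. *a two-state controller is optimal and has value $1-O(1/H)$;*
2. *every labeled controller with $M$ states has value at most $1/2+B(M)/H$.*

*Hence, for fixed $\epsilon>0$, a labeled controller needs $2^{\Omega(\sqrt h)}\ge2^{\Omega(N^{1/4})}$ states to reach value $1/2+\epsilon$.*

*Proof.* Let $J=2h+1$, and let $P$ say that the current letter is 1. The *level* of a position is the length of the run of ones ending there, capped at $J-1$. For $0\le j<J$, the formula $L_j=\bigwedge_{0\le i<j}\ominus^iP$ says that the level is at least $j$. Put $L_J=\bot$, and define

$$Y_j\psi=\ominus\big(\neg L_j\ \mathsf S\ (L_j\wedge\neg L_{j+1}\wedge\psi)\big).$$

This says that the latest earlier position of level at least $j$ exists, has level exactly $j$, and satisfies $\psi$. Writing $Y_j^i$ for $i$ applications of $Y_j$, and $\oplus$ for exclusive or, let

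$$p_0=P,\qquad p_{j+1}=\bigoplus_{i=0}^{J-1}Y_j^ip_j,\qquad \mathit{good}=\Box\bigwedge_{j<J}\neg Y_j^J\top.$$

Take $\phi_1=\mathit{good}\wedge p_J$ and $\phi_0=\mathit{good}\wedge\neg p_J$. Each application of $Y_j$ or $\oplus$ adds $O(1)$ distinct subformulas, so the size is $O(J^2)$.

Let $I_j(t)$ be the interval that ends at position $t$ and begins just after the latest earlier position of level at least $j$. If there is no such position, it begins at the start of the word. We claim that, on a word satisfying $\mathit{good}$, the formula $p_j$ holds at $t$ iff $I_j(t)$ contains an odd number of ones.

This is clear for $j=0$. For the inductive step, let $t_1>\dots>t_r$ be the positions of level $j$ in $I_{j+1}(t)\setminus\{t\}$, and put $t_0=t$. Then $I_{j+1}(t)$ is the disjoint union of $I_j(t_0),\dots,I_j(t_r)$. Moreover, $Y_j^i\psi$ holds at $t$ iff $i\le r$ and $\psi$ holds at $t_i$. Since $\mathit{good}$ ensures $r<J$, the claim follows.

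The interval $I_J(t)$ is the whole prefix ending at $t$. So the agent is rewarded exactly when the word satisfies $\mathit{good}$ and the answer is its parity. The two-state parity controller is therefore optimal.

We next bound the probability that $\mathit{good}$ fails. The expected number of letters is $H$, and their number is independent of their values. Hence a position of level $J-1$ occurs with probability at most $H2^{-(J-1)}=1/H$.

Any other failure requires $J$ positions of one level $j<J-1$, with no position of higher level between them. Each of the first $J-1$ must be followed by a 0. Once the first position is given, which determines $j$, this has probability at most $2^{-(J-1)}$. Summing over the first position contributes at most another $1/H$.

The reward arrives at an expected time of $H+1$, so discounting costs at most $(H+1)/H^2$. This proves part 1.

For part 2, restrict a labeled controller to the states reachable by binary words from $q_1=q_00$. By Lemma 2.2, this automaton satisfies the hypothesis of Lemma 5.2. The controller's value is at most the probability that it answers with the correct parity, which gives the bound. The last assertion follows from $\log B(M)=O(\log^2M)$. ∎

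## 6 Concluding Remarks

Mutually exclusive PLTL labels always suffice for optimal control of PLTL rewards. We have shown that they can cost the full factor $2^N$, up to a constant, on problems that need one bit. No dominance argument whose output keeps such labels can improve that worst case. For bounded windows, and for rewards built from "once" and "always", much smaller labeled controllers exist whenever small controllers do. Our constructions take the small controller as input. They do not find it, and they do not bound the length of the labels.

The examples also indicate a way around the lower bounds. The notion of sound annotation in [BBG96] requires only that a label be true of the histories that reach it, although the algorithm there produces exclusive labels. In Theorem 3.1, the two states of the parity controller can be soundly labeled $\neg\phi_1$ and $\neg\phi_0$. These labels overlap on the dishonest histories. A method that aims to approach the size of the smallest controller with PLTL labels must allow overlap of this kind.

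Two quantitative questions remain. For bounded windows, we have not determined the cost of labels when $m$ is constant. In Theorem 5.3, the number of labeled states needed for a small constant loss lies between $2^{\Omega(\sqrt{\log H})}$ and the $O(H)$ obtained with a clock.
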